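\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\title{The onset of strong freezing and the isolation radius\\ in binary perceptron models at low density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
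\maketitle

\begin{abstract}
In a binary perceptron with $n$ variables and $m=\lfloor\alpha n\rfloor$
constraints, a typical solution has no other solution within Hamming distance
$\delta n$. Gong and Li \cite{GL26} recently proved this strong freezing
property for a sufficiently small $\delta>0$. We find the asymptotically
optimal distance at low density, and the number of constraints at which
freezing begins. We assume centered subgaussian disorder of unit variance and a
constraint set that is a finite union of closed intervals, which covers the
asymmetric and symmetric binary perceptrons. For every $\eps>0$ and
$C_\eps\sqrt n\log n\le m\le\alpha_\eps n$, the distance from a typical solution
to the nearest other solution is within a factor $1\pm\eps$ of an explicit
constant times $m^2/(n\log^2(n/m))$. This constant does not depend on the
disorder. For symmetric disorder, typical solutions become isolated at a sharp
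threshold of order $\sqrt n\log n$, whose explicit constant does depend on the
disorder. For Gaussian disorder the critical window has width of order
$\sqrt{n\log n}$ and a Gaussian profile. The proof compares a uniform solution
with a planted one, one constraint at a time, and does not require the two laws
to be contiguous.
\end{abstract}

\section{Introduction}\label{sec:intro}

Take the vertices of the hypercube $\{-1,+1\}^n$ and keep those that lie in each
of $m$ independent random half-spaces. The survivors are the solutions of the
binary perceptron: the $\pm1$ weight vectors with which a single neuron stores
$m$ random patterns. Krauth and M\'ezard \cite{KM89} predicted both how many
patterns can be stored and how the solutions are arranged. The first prediction
is now a theorem at zero margin \cite{DS25,Hua24,Shm26}. The second, in the form
given in \cite{HWK13,HK14}, says that a typical solution is far from all the
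others whenever $m$ is proportional to $n$. It was proved for the symmetric
model in \cite{PX24,ALS21} and in general by Gong and Li \cite{GL26}.

These results leave two quantitative questions open. How far away is the nearest
solution? And how many constraints does it take to isolate a typical solution?
We answer the first question to leading order when $m/n$ is small, and the
second to leading order when the disorder is symmetric.

\subsection{Perceptron models}

Let $G\in\RR^{m\times n}$ have rows $g_1,\dots,g_m$ and i.i.d.\ entries with law
$\nu$. We assume that $X\sim\nu$ satisfies
\begin{equation}\label{eq:nu}
 \EE X=0,\qquad \EE X^2=1,\qquad \EE e^{cX^2}<\infty\ \text{ for some }c>0 .
\end{equation}
The constraint set $K$, with $\varnothing\ne K\ne\RR$, is assumed to satisfy
\begin{equation}\label{eq:K}
 K\text{ is a finite union of disjoint closed intervals of positive (possibly infinite) length.}
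\end{equation}
Write $\Sigma_n=\{-1,+1\}^n$ and
\[
 \cC(g)=\{\sigma\in\Sigma_n:\ip g\sigma/\sqrt n\in K\},\qquad
 S(G)=\bigcap_{a=1}^m\cC(g_a),\qquad Z(G)=|S(G)| .
\]
The choice $K=[\kappa,\infty)$ gives the asymmetric binary perceptron (ABP), and
$K=[-\kappa,\kappa]$ gives the symmetric binary perceptron (SBP). With $\varphi$
and $\Phi$ the standard Gaussian density and distribution function, set
\[
 p=\int_K\varphi(x)\,dx,\qquad
 \rho=\frac1p\sum_{\kappa\in\partial K}\varphi(\kappa),\qquad
 I=\int_0^\infty\log\frac1{\Phi(x)}\,dx\approx0.478 .
\]

\subsection{Strong freezing}

For real $r>0$, let $R_r(G)$ be the fraction of $\sigma\in S(G)$ for which some
$\tau\in S(G)$ has Hamming distance $1\le d_H(\sigma,\tau)\le r$. We put
$R_r(G)=0$ if $Z(G)=0$. The main theorem of \cite{GL26} states that for every
$\alpha>0$ there are $\delta,c>0$ such that $\EE R_{\delta n}(G)\le e^{-c\sqrt n}$
when $m=\lfloor\alpha n\rfloor$ and $n$ is large. It rests on the following
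inequality \cite[Proposition~2.2 and Lemma~3.2]{GL26}: there are
$\beta_0,\delta_0>0$, depending on $\nu$ and $K$, such that for all large $n$,
all $m\ge1$ and all $r\le\delta_0n$,
\begin{equation}\label{eq:GL}
 \EE R_r(G)\le3\sqrt m\sum_{1\le k\le r}\binom nk e^{-\beta_0m\sqrt{k/n}} .
\end{equation}
Define
\[
 r_\star=(\rho I)^2\,\frac{m^2}{n\log^2(n/m)} .
\]
When $m/n$ is small and $m/(\sqrt n\log n)$ is large, \eqref{eq:GL} gives
isolation up to a small multiple of $r_\star$. Our main result extends isolation
all the way to $r_\star$ and shows that it ends there.

\begin{theorem}\label{thm:radius}
Assume \eqref{eq:nu} and \eqref{eq:K}. For every $\eps\in(0,1/2)$ there are
$\alpha_\eps,C_\eps,c>0$, depending only on $\eps$, $\nu$ and $K$, such that for
all large $n$ and all $m$ with $C_\eps\sqrt n\log n\le m\le\alpha_\eps n$,
\[
 \EE R_{(1-\eps)r_\star}(G)\le e^{-cm/\sqrt n}
 \qquad\text{and}\qquad
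 \EE R_{(1+\eps)r_\star}(G)\ge1-n^{-c}.
\]
\end{theorem}

Thus, at every sufficiently small fixed density $\alpha$, the theorem of Gong and
Li holds, with a bound of the same form $e^{-c\sqrt n}$, for
\[
 \delta=(1-\eps)\,\frac{(\rho I)^2\alpha^2}{\log^2(1/\alpha)} .
\]
With $1+\eps$ in place of $1-\eps$, almost no solution is isolated. For the ABP
at zero margin, $(\rho I)^2\approx0.145$. If $\sqrt n\log n\ll m\ll n$, the
distance from a uniform solution to the nearest other solution, divided by
$r_\star$, tends to $1$ in probability.

The constant is not the one given by the first moment in the planted model,
which is the method used for the SBP in \cite{PX24}. That computation replaces
$I$ by $\int_0^\infty(1-\Phi)=(2\pi)^{-1/2}$, and so stops at about
$0.70\,r_\star$. The bound of \cite[Proposition~2.2]{GL26} loses a further factor
$p^2$ in the radius.

The second result concerns the scale $m\asymp\sqrt n\log n$, where the distance
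is bounded. For i.i.d.\ $X_i\sim\nu$ and integers $k,r\ge1$, let
\[
 I_k=\int_0^\infty\log\frac1{\PP(X_1+\dots+X_k\le x\sqrt k)}\,dx,
 \qquad
 m_r=\frac{\sqrt n\log n}{2\rho}\max_{1\le k\le r}\frac{\sqrt k}{I_k}.
\]

\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:nu} and \eqref{eq:K}, and suppose that $\nu$ is symmetric. For
every integer $r\ge1$ and every $\eps\in(0,1/2)$ there is $c>0$ such that, for all
large $n$,
\[
 \EE R_r(G)\le e^{-cm/\sqrt n}\ \text{ if }m\ge(1+\eps)m_r,
 \qquad
 \EE R_r(G)\ge1-n^{-c}\ \text{ if }m\le(1-\eps)m_r .
\]
\end{theorem}

No symmetry of $K$ is needed. The case $r=1$ locates the point at which typical
solutions become isolated vertices of the hypercube. For the ABP at zero margin,
$m_1\approx1.31\sqrt n\log n$ with Gaussian disorder ($I_1=I$) and
$m_1\approx0.90\sqrt n\log n$ with Rademacher disorder ($I_1=\log2$). In the
Gaussian case we also resolve the transition.

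\begin{theorem}\label{thm:window}
Assume \eqref{eq:K}, let $\nu$ be standard Gaussian, and put
$\widetilde I=\int_0^\infty\log^2\Phi(x)\,dx$. If $t\in\RR$ is fixed and
$m=\frac{\sqrt n}{2\rho I}\bigl(\log n+(t+o(1))\sqrt{\log n}\bigr)$, then
\[
 \lim_{n\to\infty}\EE R_1(G)=\Phi\Bigl(-t\sqrt{I/\widetilde I}\Bigr).
\]
\end{theorem}

The sharper conclusions come with stronger hypotheses than in \cite{GL26}, which
needs only finite variance and one jump of $\ind_K$. We also do not determine the
radius at densities that are not small.

\subsection{Outline of the proof}

We first explain the constants informally. Plant a solution $\sigma$, and call the
distance from $\ip{g_a}\sigma$ to $\sqrt n\,\partial K$ the gap of row $a$.
Flipping $k$ given coordinates moves $\ip{g_a}\sigma$ by roughly $2\sqrt k$ times
a standard Gaussian, so a row with gap $2\sqrt k\,x$ stays satisfied with
probability $\Phi(x)$. The values of $x$ have density about $2\rho m\sqrt{k/n}$
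on $[0,\infty)$. Given typical gaps, the flip therefore produces a solution with
probability about $\exp(-2\rho Im\sqrt{k/n})$. This balances the number
$\binom nk$ of flips at $k\approx r_\star$.

Section~\ref{sec:planted} makes this precise in the planted model. Below
$r_\star$ we use a first moment weighted by the gaps. Above $r_\star$ we use a
moment of order $1+s$, with $s$ small, which produces a neighbor with probability
at least $\exp(-k(k/n)^c)$. For small $k$ this is close to one. For large $k$,
concentration turns it into an approximate solution with high probability, and a
discrepancy argument repairs that configuration with $o(k)$ further flips.

The main difficulty is to return to a uniform solution. For the ABP the planted
and original laws are not contiguous \cite{GL26}. We compare them row by row
instead. If $\mu$ is the uniform measure on the solutions of the other rows, then
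the conditional law of one row $g$ is the planted law reweighted by
$1/\mu(\cC(g))$. At low density $\mu$ has almost full entropy, and so
$\mu(\cC(g))$ is close to $p$ for all but very few $g$. Moreover, a row affects a
given flip of $k$ coordinates only with probability $O(\sqrt{k/n})$. The two
gains multiply, and the total error is much smaller than $k$. This comparison is
the subject of Section~\ref{sec:comparison}, and Section~\ref{sec:proof} combines
the pieces.

\subsection{Discussion and related work}

\paragraph{Freezing thresholds and distances.}
In sparse problems such as random graph coloring, freezing begins at a positive
density \cite{Mol18}. The perceptron is frozen at every positive density, and
Theorem~\ref{thm:threshold} finds its transition on a sublinear scale. The typical
number of solutions at a given distance from a reference solution was studied with
the Franz--Parisi potential in \cite{HK14}, and for the SBP in \cite{BAKZ24}.
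Averaging a logarithm over the gaps, as in the definition of $I$, is in the spirit
of those computations. For other recent results on isolation, see \cite{AAP26} on
random integer programs, and \cite{GHLS26,LS26} on the failure of stable and
online algorithms to find isolated solutions.

\paragraph{Origins of the tools.}
Poissonizing the constraints in this problem is the idea of \cite{GL26}.
Proposition~\ref{prop:poisson} replaces their FKG step by a comparison of
conditional intensities, a standard principle for point processes \cite{GK97}.
Proposition~\ref{prop:comparison} is a replacement argument of Lindeberg type.
Estimates for adding one constraint go back to Talagrand \cite{Tal11}, and
Lemma~\ref{lem:one}(ii) is a variant of the block arguments of
\cite{BNSX22,NS23}. Lemma~\ref{lem:cover} is related to covering theorems for
sparse regression codes \cite{VT17}, and it uses a fractional moment as in channel
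resolvability \cite{Hay06}. Lemma~\ref{lem:repair} combines partial coloring
\cite{LM15} with the rounding scheme of \cite{LSV86}. Rounding a fractional point
by discrepancy methods was applied to the perceptron in \cite{LSZ25}.

\section{Comparison with the planted model}\label{sec:comparison}

In this section $\alpha$ is any number with $\alpha\ge\max\{m/n,n^{-1/2}\}$. We
assume that $\alpha$ is sufficiently small, which forces $n$ to be large. Positive
constants $c,C$ depend only on $\nu$ and $K$ and may change from line to line. We
fix an interior point $x_*$ of $K$.

For $g\sim\nu^{\otimes n}$, let $p_\sigma=\PP(\sigma\in\cC(g))$. The
Berry--Esseen theorem gives $p_\sigma=p+O(n^{-1/2})$. Let $Q_\sigma$ be the law of
$g$ conditioned on $\sigma\in\cC(g)$. In the planted model $\PP_\sigma$ there are
$m$ independent rows with law $Q_\sigma$, and in $\PP_{\sigma,\lambda}$ the number
of such rows is $\Pois(\lambda)$. We write $\mu_G$ for the uniform probability
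measure on $S(G)$ and $\mu_G(f)$ for the average of $f$, with $\mu_G=0$ if
$Z(G)=0$.

\subsection{Repairing approximate solutions}

We use the partial coloring lemma in the following form.

\begin{lemma}[Lovett and Meka \cite{LM15}]\label{lem:LM}
Let $v_1,\dots,v_m\in\RR^\ell$, $x\in[-1,1]^\ell$ and $\theta\ge0$, and suppose
that $me^{-\theta^2/16}\le\ell/16$. Then some $x'\in[-1,1]^\ell$ has at least
$\ell/2$ coordinates in $\{-1,+1\}$ and satisfies
$|\ip{x'-x}{v_a}|\le\theta\norm{v_a}_2$ for all $a$.
\end{lemma}

Let $h(x)=\sqrt x\log(e^2n/x)$, which is increasing on $(0,n]$.

\begin{lemma}\label{lem:repair}
There is a constant $C_0$ such that, for $0\le t\le\sqrt n$, the following holds
with probability at least $1-Ce^{-t}$. For all $\tau\in\Sigma_n$, $d\in\RR^m$ and
$j\in[1,n]$ with $\norm{G\tau}_2\le n/C_0$ and $\norm d_2\le j/C_0$, there is
$\tau'\in\Sigma_n$ with
\[
 d_H(\tau,\tau')\le j,\qquad
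 \norm{G\tau'-G\tau-d}_\infty\le C\bigl(h(j)+\sqrt t\log^{3/2}n\bigr).
\]
\end{lemma}

\begin{proof}
With probability $1-Ce^{-cn}$ we have $\norm G_{\rm op}\le C\sqrt n$ and
\begin{equation}\label{eq:l1}
 \norm{G^\top y}_1\ge c_0n\quad\text{for all unit vectors }y\in\RR^m .
\end{equation}
The first bound is standard for subgaussian matrices. For the second, fix $y$. The
coordinates of $G^\top y$ are independent, with variance one and bounded fourth
moment. The Paley--Zygmund and Hoeffding inequalities give
$\norm{G^\top y}_1\ge2c_0n$ except with probability $e^{-cn}$. The map
$y\mapsto\norm{G^\top y}_1$ is $Cn$-Lipschitz, so a union bound over a net of size
$C^m$ gives \eqref{eq:l1}.

Also $\PP(\sum_{i\in J}g_{ai}^2>C(|J|+x))\le e^{-x}$. Take
$x=4|J|\log(en/|J|)+t$ and sum over $a$ and $J$. With probability $1-e^{-t}$,
\begin{equation}\label{eq:rows}
 \sum_{i\in J}g_{ai}^2\le C\bigl(|J|\log(en/|J|)+t\bigr)
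 \quad\text{for all }a\text{ and all nonempty }J\subseteq[n].
\end{equation}
The rest of the argument is deterministic.

Let $A=-2G\operatorname{diag}(\tau)$, so that flipping the set with indicator
vector $x$ adds $Ax$ to $G\tau$. The support function of the compact convex set
$A[0,j/n]^n$ at a unit vector $y$ is
\[
 \frac jn\sum_i\bigl((A^\top y)_i\bigr)_+
 =\frac jn\bigl(\norm{G^\top y}_1-\ip y{G\tau}\bigr)\ge\frac j{C_0},
\]
if we take $C_0=2/c_0$. Hence $d=Ax$ for some $x\in[0,1]^n$ with $\norm x_1\le j$.

To round $x$, we first show that every nonempty $J\subseteq[n]$ has a signing
$\chi\in\{-1,+1\}^J$, extended by zero, with
\begin{equation}\label{eq:disc}
 \norm{A\chi}_\infty\le C\bigl(h(|J|)+\sqrt t\log^{3/2}n\bigr).
\end{equation}
Start from $0$ and apply Lemma~\ref{lem:LM} repeatedly to the $\ell$ coordinates
not yet equal to $\pm1$, with $\theta=4\sqrt{\log(16n/\ell)}$. By \eqref{eq:rows},
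one step contributes at most $C(h(\ell)+\sqrt{t\log n})$. Since $\ell$ at least
halves at each step, summing gives \eqref{eq:disc}.

Round $x$ down to $2^{-L}\mathbb Z^n$, with $L$ so large that $Ax$ changes by at
most $1$ in each coordinate. For $i=L,\dots,1$, let $J$ be the set of coordinates
that are odd multiples of $2^{-i}$, and add $2^{-i}\chi$ to $x$. Here $\chi$
satisfies \eqref{eq:disc}, and its global sign is chosen so that $\norm x_1$ does
not increase. After this step $x\in[0,1]^n\cap2^{-i+1}\mathbb Z^n$. Since
$|J|\le2^ij$, we have $h(|J|)\le2^{i/2}h(j)$, so the errors sum to the stated
bound. The final vector lies in $\{0,1\}^n$ and has at most $j$ ones.
\end{proof}

Call $S\subseteq\Sigma_n$ \emph{large} if $|S|\ge2^ne^{-\alpha^{1/3}n}$.

\begin{lemma}\label{lem:large}
The solution set of at most $2\alpha n$ independent constraints is large with
probability at least $1-Ce^{-\sqrt n}$.
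\end{lemma}

\begin{proof}
We may assume that $\norm G_{\rm op}\le C\sqrt n$ and that the conclusion of
Lemma~\ref{lem:repair} holds with $t=\sqrt n$. The average of $\norm{G\tau}_2^2$
over $\Sigma_n$ is $\sum_{a,i}g_{ai}^2\le C\alpha n^2$. So at least half of all
$\tau$ have $\norm{G\tau}_2\le C\sqrt\alpha\,n$. For these, take
$d=x_*\sqrt n\,\ind-G\tau$ and $j=C\sqrt\alpha\,n$. The error in
Lemma~\ref{lem:repair} is $o(\sqrt n)$ as $\alpha\to0$, so $\tau'$ is a solution.
A Hamming ball of radius $j$ has at most $(en/j)^j\le\frac12e^{\alpha^{1/3}n}$
points, and the claim follows.
\end{proof}

\subsection{Adding one constraint}

Call a probability measure $\mu$ on $\Sigma_n$ \emph{diffuse} if
$\mu(\sigma)\le2^{-n}e^{2\alpha^{1/3}n}$ for all $\sigma$. Call $g$
\emph{exceptional} for $\mu$ if $|\mu(\cC(g))-p|>\alpha^{1/40}$.

\begin{lemma}\label{lem:one}
Let $\mu$ be diffuse and $g\sim\nu^{\otimes n}$. Then
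\[
 \text{\rm(i)}\ \ \PP(g\text{ is exceptional for }\mu)\le\alpha^{20},
 \qquad
 \text{\rm(ii)}\ \ \EE\Bigl[\min\Bigl\{n,\log\frac1{\mu(\cC(g))}\Bigr\}^2\Bigr]\le C .
\]
\end{lemma}

\begin{proof}
(i) Every unit vector $y\in\RR^n$ satisfies
$2^{-n}\sum_\tau e^{\ip y\tau^2/4}\le\sqrt2$. By Jensen's inequality,
\begin{equation}\label{eq:cov}
 \sum_\tau\mu(\tau)\ip y\tau^2\le C\alpha^{1/3}n .
\end{equation}
Let $\zeta=\alpha^{1/30}$. Choose smooth functions $0\le f_-\le\ind_K\le f_+\le1$
that agree at distance more than $\zeta$ from $\partial K$ and satisfy
$|f_\pm'|\le C/\zeta$ and $|f_\pm''|\le C/\zeta^2$. For $f=f_\pm$ put
$\Psi(g)=\sum_\tau\mu(\tau)f(\ip g\tau/\sqrt n)$. The Berry--Esseen theorem gives
$|\EE\Psi-p|\le C\zeta$. Using \eqref{eq:cov} for the first bound,
\[
 \norm{\nabla\Psi}_2\le\frac{C\alpha^{1/6}}\zeta,\qquad
 \norm{\nabla\Psi}_\infty\le\frac C{\zeta\sqrt n},\qquad
 |\partial_i^2\Psi|\le\frac C{\zeta^2n}.
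\]
Resample coordinate $i$ of $g$. Let $\Delta_i$ be the change in this coordinate and
$\Psi_i$ the new value of $\Psi$. All moments of $M=n^{-1}\sum_i\Delta_i^4$ are
bounded. Taylor's formula and the Cauchy--Schwarz inequality give
\[
 \sum_i(\Psi-\Psi_i)^2
 \le2\norm{\nabla\Psi}_\infty\norm{\nabla\Psi}_2\sqrt{nM}+\frac{CM}{\zeta^4n}
 \le C\alpha^{1/10}(1+M).
\]
The moment form of the Efron--Stein inequality \cite[Theorem~2]{BBLM05} yields
$\norm{\Psi-\EE\Psi}_{L^q}^2\le C_q\norm{\sum_i(\Psi-\Psi_i)^2}_{L^{q/2}}$ for
$q\ge2$. Hence $\PP(|\Psi-\EE\Psi|>\zeta)\le C_q\alpha^{q/60}$. Taking $q=1300$
and both choices of $f$ proves (i).

(ii) Fix an integer $1\le B\le n^{1/3}$. We show that
\begin{equation}\label{eq:miss}
 \EE\bigl(1-\mu(\cC(g))\bigr)^{2^B}\le Ce^{-c\sqrt B}.
\end{equation}
This gives $\PP(\mu(\cC(g))\le2^{-B})\le Ce^{-c\sqrt B}$, and hence (ii). The left
side of \eqref{eq:miss} is the probability that $\cC(g)$ contains none of $2^B$
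independent samples from $\mu$. Since $\mu$ is diffuse, with probability
$1-e^{-cn}$ every two samples agree in at least $n/4$ coordinates and disagree in
at least $n/4$. Fix such samples. We can partition $[n]$ into $B$ blocks of size at
most $2n/B$, such that in each block every two samples have at least $n/(8B)$
agreements and at least $n/(8B)$ disagreements. Indeed, a uniformly random
assignment to blocks fails with probability at most $C4^BBe^{-cn/B}<1$.

For a sample $\tau$ and $0\le j\le B$, define its position
\[
 x_j(\tau)=\sqrt{B/n}\,\Bigl(\sum_{i\text{ in the first }j\text{ blocks}}g_i\tau_i-x_*\sqrt n\Bigr).
\]
Run a knockout tournament with a fixed bracket. In round $j$, the member of each
pair with the smaller $|x_j|$ advances. Condition on the first $j-1$ blocks, and
consider a pair with current positions $x,x'$, of signs $\iota,\iota'\in\{-1,+1\}$,
and increments $\xi,\xi'$. The increments are centered and uniformly subgaussian,
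and $\Var(\xi\pm\xi')\ge1/2$. Put $y=|x|+\iota\xi$ and $y'=|x'|+\iota'\xi'$. The
Paley--Zygmund inequality gives $\PP(|y-y'|\ge1/2)\ge c$, uniformly in $x,x'$. So
\[
 U=\tfrac12\bigl(\iota\xi+\iota'\xi'-\min\{|y-y'|,1\}\bigr)
\]
is uniformly subgaussian with mean at most $-c$, and $\EE e^{sU}\le1-c$ for a small
constant $s>0$. Now $\min\{y,y'\}\le(|x|+|x'|)/2+U$ and
$|x+\xi|\le\max\{y,|\xi|\}$, and likewise for $x'$. Therefore
\[
 \EE e^{s\min\{|x+\xi|,|x'+\xi'|\}}
 \le(1-c)e^{s(|x|+|x'|)/2}+C
 \le(1-c)\frac{e^{s|x|}+e^{s|x'|}}2+C .
\]
Let $a_j$ be the expected average of $e^{s|x_j|}$ over the winners of round $j$.
Then $a_j\le(1-c)a_{j-1}+C$ and $a_0=e^{s|x_*|\sqrt B}$, so $a_B\le C$. The final
winner lies in $\cC(g)$ unless $|x_B|\ge c\sqrt B$. Markov's inequality proves
\eqref{eq:miss}.
\end{proof}

\subsection{Two comparison inequalities}

Let $F(\sigma,\omega)$ be a measurable function of $\sigma\in\Sigma_n$ and of a
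finite collection $\omega$ of rows. Its \emph{increments} are the functions
$Y(g)=F(\sigma,\omega+g)-F(\sigma,\omega)$, where $\omega+g$ is $\omega$ with the
row $g$ added. Our key proposition applies when, for some $v\le1$,
\begin{equation}\label{eq:incr}
 \int\bigl(e^{2|Y|}-1\bigr)\,dQ_\sigma\le v\qquad\text{for all }\sigma\text{ and }\omega .
\end{equation}

\begin{proposition}\label{prop:comparison}
Suppose that $|F|\le\alpha n$ and that \eqref{eq:incr} holds. Let
$\Xi=\log\mu_G(e^{F(\cdot,G)})$, with $\Xi=0$ if $Z(G)=0$. Then
\begin{equation}\label{eq:comparison}
 \EE\,\mu_G(F)\le\EE\,\Xi\le\max_\sigma\log\EE_\sigma e^{F}
 +Cm\bigl(\alpha^{1/40}v+\alpha^{10}\bigr).
\end{equation}
If all increments are nonnegative, then also $\Var\Xi\le Cm$.
\end{proposition}

\begin{proof}
The first inequality is Jensen's. Let $\psi_a(\sigma)$ be the expectation of
$e^{F(\sigma,\cdot)}$ when the first $a$ rows are $g_1,\dots,g_a$ and the other
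$m-a$ rows are drawn independently from $Q_\sigma$. Then
$\psi_0(\sigma)=\EE_\sigma e^F$, and on $\{Z(G)>0\}$,
\begin{equation}\label{eq:telescope}
 \Xi=\log\mu_G(\psi_0)+\sum_{a=1}^m\log\frac{\mu_G(\psi_a)}{\mu_G(\psi_{a-1})}.
\end{equation}
Fix $a$ and condition on all rows other than $g=g_a$. Let $S_a$ be their solution
set, which we may assume nonempty. Let $\mu$ be the probability measure
proportional to $\psi_{a-1}\ind_{S_a}$. It does not depend on $g$, its nonzero
weights are at least $e^{-n}$, and it is diffuse if $S_a$ is large.

Put $\chi(\sigma,g)=\psi_a(\sigma)/\psi_{a-1}(\sigma)$. Then
$\chi=\widehat\chi/\int\widehat\chi\,dQ_\sigma$, where $\widehat\chi$ is a weighted
average of functions $e^{Y}$ with weights not depending on $g$. By \eqref{eq:incr},
$\int|\widehat\chi-1|\,dQ_\sigma\le v/2$ and $\int\widehat\chi^2\,dQ_\sigma\le2$.
Consequently
\[
 A(g)=\sum_{\sigma\in\cC(g)}\mu(\sigma)\bigl(\chi(\sigma,g)-1\bigr)
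 \quad\text{satisfies}\quad
 \EE A=0,\quad\EE|A|\le2v,\quad\EE A^2\le8 .
\]
The $a$th term of \eqref{eq:telescope} equals $\log(1+A/\mu(\cC(g)))$. If $g$ is not
exceptional for $\mu$, it is at most $A/p+C\alpha^{1/40}|A|$. In all cases it is at
most $|A|+\min\{n,\log(1/\mu(\cC(g)))\}$. When $S_a$ is large, $\EE A=0$,
Lemma~\ref{lem:one} and the Cauchy--Schwarz inequality therefore bound its
conditional expectation on $\{Z(G)>0\}$ by $C(\alpha^{1/40}v+\alpha^{10})$. When
$S_a$ is not large, the bound is $Cn$. By Lemma~\ref{lem:large} this case
contributes $Cne^{-\sqrt n}\le\alpha^{10}$. The same error accounts for the event
$\{Z(G)=0\}$ in the first term of \eqref{eq:telescope}. This proves
\eqref{eq:comparison}.

For the variance, let $\Xi_a$ be $\Xi$ computed without row $a$. Let $\mu'$ be the
uniform measure on $S_a$, and let $\mu''$ be its tilt by $e^F$, with $F$ computed
without row $a$. If $S(G)$ is large, both measures are diffuse, and
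$\Xi-\Xi_a=\log\mu''(e^Y\ind_{\cC(g)})-\log\mu'(\cC(g))$. As $Y\ge0$,
\[
 \log\mu''(\cC(g))\le\Xi-\Xi_a\le\mu''\bigl(e^Y\ind_{\cC(g)}\bigr)-\log\mu'(\cC(g)),
\]
and both logarithms are at least $-n$. If $S(G)$ is not large, use
$|\Xi-\Xi_a|\le2n$. Lemmas~\ref{lem:large} and~\ref{lem:one}(ii) and
\eqref{eq:incr} give $\EE(\Xi-\Xi_a)^2\le C$. The Efron--Stein inequality completes
the proof.
\end{proof}

The second inequality is one-sided, but it preserves very small probabilities.

\begin{proposition}\label{prop:poisson}
Let $\eps\in(0,1)$, $\lambda=(1-\eps)m$ and $m\ge3\sqrt n$, and let $\alpha$ be
small in terms of $\eps$. Suppose that $F\ge0$ and that all increments lie in
$[0,1]$. Then for $0<\beta\le1$,
\[
 \EE\,\mu_G(e^{-\beta F})\le3\sqrt m\,e^{\beta m\alpha^{10}}
 \Bigl(\max_\sigma\EE_{\sigma,\lambda}e^{-\beta F}+Cme^{-\sqrt n}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\omega$ be a Poisson process with intensity $m\nu^{\otimes n}$, and draw
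$\sigma$ from $\mu_\omega$. Given these, let $\omega'$ be a Poisson process with
intensity $\lambda Q_\sigma$. All expectations below are restricted to
$\{S(\omega)\ne\varnothing\}$. Give each point an independent uniform label in
$[0,1]$. Let $\omega_t$ consist of the points of $\omega$ with label at most $t$ and
the points of $\omega'$ with label greater than $t$. Put
\[
 f(t)=\EE e^{-\beta F(\sigma,\omega_t)},\qquad
 D_t(g)=e^{-\beta F(\sigma,\omega_t)}-e^{-\beta F(\sigma,\omega_t+g)}
 \in\bigl[0,\beta e^{-\beta F(\sigma,\omega_t)}\bigr].
\]
The Mecke formula \cite[Theorem~4.1]{LP17} says that a Poisson process $\Pi$ with
intensity $\mathsf m$ satisfies
$\EE\sum_{x\in\Pi}\phi(x,\Pi-x)=\int\EE\phi(x,\Pi)\,\mathsf m(dx)$ for $\phi\ge0$.
We apply it to the jumps of $t\mapsto e^{-\beta F(\sigma,\omega_t)}$, separately for
$\omega$ and $\omega'$. Adding $g$ to $\omega$ multiplies the probability of
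$\sigma$ by $\ind\{\sigma\in\cC(g)\}/\mu_\omega(\cC(g))$. Hence
\[
 f(t)-f(0)=\int_0^t\EE\int D_s(g)
 \Bigl(\lambda-\frac{mp_\sigma}{\mu_\omega(\cC(g))}\Bigr)Q_\sigma(dg)\,ds .
\]
The expression in parentheses is at most $\lambda$, and it is negative unless $g$ is
exceptional for $\mu_\omega$. If $S(\omega)$ is large, the exceptional set has
$Q_\sigma$-measure at most $\alpha^{20}/p_\sigma\le\alpha^{10}$. By
Lemma~\ref{lem:large} and $\PP(\Pois(m)>2m)\le e^{-m/3}$, the set $S(\omega)$ is
large with probability $1-Ce^{-\sqrt n}$. Thus
$f'\le\beta m\alpha^{10}f+Cme^{-\sqrt n}$ almost everywhere. Now apply Gr\"onwall's
inequality, together with $f(0)\le\max_\sigma\EE_{\sigma,\lambda}e^{-\beta F}$ and
\[
 f(1)\ge\PP(\Pois(m)=m)\,\EE\mu_G(e^{-\beta F})
 \ge\frac{\EE\mu_G(e^{-\beta F})}{3\sqrt m}.\qedhere
\]
\end{proof}

\section{Neighbors of a planted solution}\label{sec:planted}

Fix $\eps\in(0,1/2)$. We choose $\eta>0$ small in terms of $\eps$, and then $k_0$
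large in terms of $\eta$. Call an integer $k\ge1$ \emph{admissible} if $k\ge k_0$ or
$\nu$ is symmetric. In this section $k$ is admissible, and
\[
 u=\sqrt{k/n},\qquad\Lambda=\log(n/k),\qquad W=\sqrt{un}=\sqrt{k/u},\qquad
 w=\frac{\sqrt k}{\Lambda}\,\ind\{k\ge k_0\}.
\]
We assume that $u$ is small in terms of all the preceding parameters, and $o(1)$
refers to $u\to0$. Constants may now depend on $\eps$, except in
Lemma~\ref{lem:cost} and in terms written $C\eta$. All estimates are uniform in the
planted solution $\sigma$.

For $T\subseteq[n]$, let $\sigma^T$ be $\sigma$ with the coordinates in $T$ flipped.
For a row $g$, write $H=\ip g\sigma$ and $V_T=\sum_{i\in T}\sigma_ig_i$, so that
$\ip g{\sigma^T}=H-2V_T$. Finally, let
$K_w=\{x:[x-w,x+w]\subseteq\sqrt nK\}$.

\subsection{Nearly tight constraints}

If $\nu$ is supported on a translate of $b\mathbb Z$ for some $b>0$, let $b$ be the
largest such number. Otherwise let $b=\eta$. For $\kappa\in\partial K$, put
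$\iota_\kappa=1$ if $\kappa$ is a left endpoint and $\iota_\kappa=-1$ if it is a
right endpoint. For $z=(\kappa,\ell)$ with $\ell=0,\dots,\lfloor W/b\rfloor$, define
the \emph{cell} $B_z$ and its weight $q_z$ by
\[
 B_z=\{x:\ell b\le\iota_\kappa(x-\kappa\sqrt n)<(\ell+1)b\},\qquad
 q_z=\frac{b\,\varphi(\kappa)}{p\sqrt n}.
\]
The cells are disjoint subsets of $\sqrt nK$, and they cover its points within
distance $W$ of the boundary.

The local limit theorem (\cite[Section~3.5]{Dur19}, \cite{Sto65}) states that,
uniformly over half-open intervals $B$ of length $b$,
\[
 \PP(X_1+\dots+X_L\in B)=\frac b{\sqrt L}\bigl(\varphi(\inf B/\sqrt L)+o(1)\bigr)
 \qquad(L\to\infty).
\]
The same formula holds for $\sum_i\pm X_i$, uniformly in the signs. To see this,
apply it to the terms carrying the majority sign, as in \cite{GL26}, conditionally
on the other terms. Then replace the other terms by Gaussians inside $\varphi$,
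which costs $O(L^{-1/2})$ by Lindeberg's argument.

Now let $J\subseteq[n]$ have $|J|\le u^{\eps/2}n$, and let $E$ be an event
determined by $g_J=(g_i)_{i\in J}$ on which $|V_J|\le u^{\eps/8}\sqrt n$.
Conditioning on $g_J$ gives, uniformly in $z$, $J$ and $E$,
\begin{equation}\label{eq:cell}
 Q_\sigma\bigl(\{H\in B_z\}\cap E\bigr)=(1+o(1))\,q_z\,\PP(E).
\end{equation}

For $|T|=k$ and $z=(\kappa,\ell)$, define
\[
 \gamma_z^+=\PP\bigl(2\iota_\kappa V_T<(\ell+1)b\bigr),\qquad
 \gamma_z^-=\PP\bigl(2\iota_\kappa V_T\le\ell b-w,\ |V_T|\le W/4\bigr).
\]
These depend on $T$ only through its \emph{type}, the number of $i\in T$ with
$\sigma_i=1$.

\begin{lemma}\label{lem:cost}
We have $c\le I_k\le C$, and $I_k\to I$ as $k\to\infty$. Moreover
$\gamma_z^\pm\ge c$ and
\[
 \Bigl|\sum_zq_z\log\frac1{\gamma_z^\pm}-2\rho I_ku\Bigr|\le C\eta u .
\]
\end{lemma}

\begin{proof}
Let $V=\iota_\kappa V_T$. Since $V/\sqrt k$ is centered, with variance one and
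bounded fourth moment, $\EE V_+=\EE V_-\ge c\sqrt k$, and hence
$\PP(V\le-c\sqrt k)\ge c$. Thus $\gamma_z^\pm\ge c$. The nonincreasing function
$f(x)=-\log\PP(2V\le x)$ is bounded on $[-w,\infty)$, and
\[
 \PP(2V>x)\le f(x)\le Ce^{-cx^2/k}\qquad(x\ge0).
\]
So $(2\sqrt k)^{-1}\int_0^\infty f$ lies in $[c,C]$. By the Berry--Esseen theorem and
dominated convergence, it tends to $I$ as $k\to\infty$, uniformly in the signs in
$V$. It equals $I_k$ if all signs are positive or $\nu$ is symmetric. For admissible
$k$ it is therefore within $\eta$ of $I_k$.

It remains to show that $b\sum_\ell\log(1/\gamma^\pm_{(\kappa,\ell)})$ is within
$C\eta\sqrt k$ of $\int_0^\infty f$. The cutoffs $\ell b\le W$ and $|V_T|\le W/4$
change the sum by $O(We^{-c/u})=o(\sqrt k)$. Without them, monotonicity of $f$ bounds
the error by $C(b+w)$. This is at most $C\eta\sqrt k$ if $b=\eta$ or $k\ge k_0$. In
the remaining case $\nu$ is symmetric and lattice, and $w=0$. Then
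$2V\in b\mathbb Z$, so $f$ is constant on each $[\ell b,(\ell+1)b)$ and both sums
equal the integral.
\end{proof}

\subsection{Absence of neighbors}

\begin{proposition}\label{prop:absence}
If $k\Lambda\le(1-\eps)\,2\rho I_k\lambda u$, then
\[
 \PP_{\sigma,\lambda}\bigl(\sigma^T\text{ is a solution for some }|T|=k\bigr)
 \le2^{-k}e^{-c\lambda u}.
\]
\end{proposition}

\begin{proof}
Put $D=2\rho I_k\lambda u$. Fix a type, and let $\mathcal N$ count the sets $T$ of
this type for which $\sigma^T$ is a solution. Let $\vartheta(g)=\gamma_z^+$ if
$H\in B_z$, and $\vartheta(g)=1$ if $H$ lies in no cell. Let $\Theta$ be the product
of $\vartheta$ over all rows. We use the identity
$\EE_{\sigma,\lambda}\prod_af(g_a)=\exp(\lambda\int(f-1)\,dQ_\sigma)$ twice.

First, let $E_z=\{2\iota_\kappa V_T\ge(\ell+1)b,\ |V_T|\le W\}$. On
$\{H\in B_z\}\cap E_z$ we have $\sigma^T\notin\cC(g)$, and
$\PP(E_z)\ge1-\gamma_z^+-2e^{-c/u}$. By \eqref{eq:cell} and Lemma~\ref{lem:cost},
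\begin{align*}
 \int\Bigl(\frac{\ind\{\sigma^T\in\cC(g)\}}{\vartheta(g)}-1\Bigr)dQ_\sigma
 &\le\sum_z\frac{(1-\gamma_z^+)Q_\sigma(H\in B_z)-Q_\sigma(\{H\in B_z\}\cap E_z)}{\gamma_z^+}\\
 &\le o(1)\sum_zq_z(1-\gamma_z^+)+Ce^{-c/u}=o(u).
\end{align*}
Hence $\EE_{\sigma,\lambda}[\mathcal N/\Theta]\le\binom nke^{o(D)}\le e^{(1-\eps+o(1))D}$.

Second, $1-\gamma^\eta\ge(1-C\eta)\eta\log(1/\gamma)$ for $\gamma\in[c,1]$. So
\eqref{eq:cell} and Lemma~\ref{lem:cost} give
$\EE_{\sigma,\lambda}\Theta^\eta\le e^{-\eta(1-C\eta)D}$. Splitting according to
whether $\Theta>e^{-(1-\eps/2)D}$, we obtain
\[
 \PP_{\sigma,\lambda}(\mathcal N\ge1)\le e^{-\eta(\eps/2-C\eta)D}+e^{-\eps D/3}\le2e^{-cD}.
\]
There are $k+1$ types. Since $D\ge k\Lambda$ and $\Lambda$ is large, the claim
follows.
\end{proof}

\subsection{Existence of neighbors}

Let $J$ be a disjoint union of $k$ groups of size $N$. A \emph{transversal} is a set
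with one element in each group.

\begin{lemma}\label{lem:cover}
Let $\gamma_*,\theta\in(0,1)$, and let $(\xi_{ai})_{a\le M,\,i\in J}$ be i.i.d.\ with
law $\nu$. Let $A_1,\dots,A_M\subseteq\RR^k$ be permutation invariant Borel sets with
$\gamma_a=\nu^{\otimes k}(A_a)\ge\gamma_*$ and
$\sum_a\log(1/\gamma_a)\le(1-\theta)k\log N$. Then, with probability at least
$\exp(-CkN^{-c})$, some transversal $T$ has $(\xi_{ai})_{i\in T}\in A_a$ for every
$a$. Here $c,C$ depend only on $\gamma_*$ and $\theta$.
\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ so that $L=(1+s)\gamma_*^{-s}$ satisfies
$L(1-\theta)\le1-\theta/2$. Let
\[
 f_{a,T}=\frac{\ind\{(\xi_{ai})_{i\in T}\in A_a\}}{\gamma_a},\qquad
 f_T=\prod_af_{a,T},\qquad\mathcal W=N^{-k}\sum_Tf_T,
\]
so that $\EE\mathcal W=1$. Fix a transversal $T_0$. For $U\subseteq T_0$, let
$h_{a,U}$ be the conditional expectation of $f_{a,T_0}$ given the columns in $U$, and
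let $h_U=\prod_ah_{a,U}$. Grouping transversals by their intersection with $T_0$
shows that the conditional expectation of $\mathcal W$ given the columns in $T_0$ is
at most $\sum_UN^{-|U|}h_U$. By symmetry, and since $x^s$ is concave and subadditive,
\begin{equation}\label{eq:frac}
 \EE\mathcal W^{1+s}=\EE[f_{T_0}\mathcal W^s]
 \le\sum_{U\subseteq T_0}N^{-s|U|}\EE[f_{T_0}h_U^s]
 =\sum_{U\subseteq T_0}N^{-s|U|}\prod_a\EE h_{a,U}^{1+s}.
\end{equation}

For $|U|=j$, the quantity $d_j=\EE[h_{a,U}\log h_{a,U}]$ is the relative entropy,
with respect to $\nu^{\otimes j}$, of a $j$-dimensional marginal of the exchangeable
law $\nu^{\otimes k}(\,\cdot\mid A_a)$. By the chain rule and convexity of relative
entropy, $d_j-d_{j-1}$ is nondecreasing. This gives Han's inequality
$d_j\le\frac jkd_k=\frac jk\log(1/\gamma_a)$. Next, for $0\le x\le1/\gamma_*$,
\[
 x^{1+s}\le1+(1+s)(x-1)+sL\,(x\log x-x+1),
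\]
because the two sides agree to first order at $1$ and the right side has the larger
second derivative. Hence $\EE h_{a,U}^{1+s}\le1+sLd_{|U|}$, and so
$\prod_a\EE h_{a,U}^{1+s}\le N^{s(1-\theta/2)|U|}$. By \eqref{eq:frac},
$\EE\mathcal W^{1+s}\le(1+N^{-s\theta/2})^k$. H\"older's inequality gives
$\PP(\mathcal W>0)\ge(\EE\mathcal W^{1+s})^{-1/s}$, which proves the lemma.
\end{proof}

\begin{proposition}\label{prop:existence}
If $2\rho I_kmu\le(1-\eps)k\Lambda$, then
\[
 \PP_\sigma\bigl(\text{some }|T|=k\text{ has }\ip{g_a}{\sigma^T}\in K_w
 \text{ for all }a\bigr)\ge\exp(-ku^c).
\]
\end{proposition}

\begin{proof}
Define $\lambda$ by $2\rho I_k\lambda u=(1-7\eps/8)k\Lambda$. Then
$m\le(1-\eps/8)\lambda$, so $\PP(\Pois(\lambda)<m)\le e^{-c\lambda}\le ue^{-k}$. The
event in question is preserved by deleting rows. It therefore suffices to prove the
bound under $\PP_{\sigma,\lambda}$ and then decrease $c$.

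Let $N=\lfloor(n/k)^{1-\eps/4}\rfloor$, so that $kN\le u^{\eps/2}n\le n/2$. Choose a
set $J$ of $kN$ coordinates on which $\sigma$ is constant, and divide it into $k$
groups of size $N$. Call a row \emph{active} if $H$ lies in some cell $B_z$ and
$|V_J|\le u^{\eps/8}\sqrt n$. By \eqref{eq:cell}, the pairs $(z,g_J)$ of the active
rows form a Poisson process with intensity at most
$(1+\eta)\lambda q_z\,\nu^{\otimes J}(dg_J)$. Add independent Poisson points to make
the intensity exactly this. In the enlarged process, the entries are i.i.d.\ with
law $\nu$ given the labels $z$.

The sum of $\log(1/\gamma_z^-)$ over the enlarged process is compound Poisson with
bounded jumps. By Lemma~\ref{lem:cost}, its mean is at most
$(1-7\eps/8+C\eta)k\Lambda$. With probability $1-e^{-ck\Lambda}\ge1-u^c$, it is
therefore at most
\[
 (1-3\eps/4)k\Lambda\le(1-\eps/3)k\log N .
\]
On this event, apply Lemma~\ref{lem:cover} to the sets that define $\gamma_z^-$. With
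probability at least $\exp(-CkN^{-c})$ we find a transversal $T$ such that every
active row, with label $(\kappa,\ell)$, satisfies $2\iota_\kappa V_T\le\ell b-w$ and
$|V_T|\le W/4$. These inequalities imply $H-2V_T\in K_w$.

The inactive rows form a Poisson process independent of $T$. An inactive row can have
$H-2V_T\notin K_w$ only if $|V_J|>u^{\eps/8}\sqrt n$ or $|V_T|>W/4$. By the
subgaussian tail bound this has $Q_\sigma$-probability at most $u^3$. So no such row
exists with probability at least $e^{-\lambda u^3}\ge e^{-ku}$. Multiplying the three
probabilities completes the proof.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

We keep the notation and conventions of Section~\ref{sec:planted}.

\subsection{Transferring neighbors to a uniform solution}

For a nonempty family $\mathcal T$ of subsets of $[n]$ of size at most $k$, and a
small constant $c_1>0$, define
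\begin{align*}
 F_0(\sigma,\omega)&=\ind\bigl\{\text{no }T\in\mathcal T\text{ has }
 \sigma^T\in\cC(g)\text{ for all }g\in\omega\bigr\},\\
 F_1(\sigma,\omega)&=\min\Bigl\{k,\ \min_{T\in\mathcal T}\frac{c_1}k
 \sum_{g\in\omega}\dist\bigl(\ip g{\sigma^T},K_w\bigr)^2\Bigr\}.
\end{align*}

\begin{lemma}\label{lem:F}
Both $F_0$ and $F_1$ have nonnegative increments and satisfy \eqref{eq:incr} with
$v=Cu$.
\end{lemma}

\begin{proof}
Let $T$ be an optimal set for $(\sigma,\omega)$. In both cases, whenever
$\sigma\in\cC(g)$,
\[
 0\le Y(g)\le\bigl(1+c_1(1+2|V_T|/\sqrt k)^2\bigr)\,
 \ind\bigl\{\dist(H,\sqrt n\,\partial K)\le w+2|V_T|\bigr\}.
\]
Under $\nu^{\otimes n}$ and given $g_T$, the last event has probability at most
$Cu(1+|V_T|/\sqrt k)$, by the Berry--Esseen theorem. Since $V_T/\sqrt k$ is uniformly
subgaussian and $Q_\sigma\le C\nu^{\otimes n}$, the claim holds for small $c_1$.
\end{proof}

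\begin{proposition}\label{prop:converse}
If $k$ is admissible, $u$ is sufficiently small and
$2\rho I_kmu\le(1-\eps)k\Lambda$, then $\EE R_{(1+u^c)k}(G)\ge1-n^{-c}$.
\end{proposition}

\begin{proof}
Let $\mathcal T$ consist of all sets of size $k$. Since $m\le Ck\Lambda/u$, we may
take $\alpha=Cu\Lambda$ in Section~\ref{sec:comparison}. With $v=Cu$, the error term
in \eqref{eq:comparison} is then at most $ku^{1/50}$. Put $\delta=u^{c_2}$, where
$c_2\le1/8$ is so small that this error is at most $k\delta^6$ and the probability in
Proposition~\ref{prop:existence} is at least $\exp(-k\delta^6)$.

Suppose first that $k\le\delta^{-5}$, which implies $u\le n^{-1/3}$. Then
$\EE_\sigma F_0\le k\delta^6\le\delta$, and Proposition~\ref{prop:comparison} gives
$\EE\mu_G(F_0)\le3\delta$. By Lemma~\ref{lem:large},
\[
 \EE R_k(G)\ge\PP(Z(G)>0)-3\delta\ge1-n^{-c}.
\]

Suppose now that $k>\delta^{-5}$, which implies $k\ge n^c\ge k_0$. Reveal the rows one
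at a time under $\PP_\sigma$. Each martingale difference of $F_1$ has the form
$y(g_a)-\int y\,dQ_\sigma$, where $y\ge0$ is an average of increments. For
$|\beta|\le1$ we have $e^{\beta y}-1-\beta y\le\beta^2(e^y-1)$, so
Lemma~\ref{lem:F} gives
$\EE_\sigma e^{\beta(F_1-\EE_\sigma F_1)}\le e^{\beta^2mv}$. Therefore
\[
 \PP_\sigma(F_1=0)\,\EE_\sigma e^{\beta F_1}
 \le\EE_\sigma e^{-\beta F_1}\,\EE_\sigma e^{\beta F_1}\le e^{C\beta^2k\Lambda}.
\]
Take $\beta=\delta^3$. Since $\PP_\sigma(F_1=0)\ge\exp(-k\delta^6)$, we get
$\log\EE_\sigma e^{\beta F_1}\le Ck\delta^6\Lambda$. By
Proposition~\ref{prop:comparison}, the nonnegative variable
$\Xi=\log\mu_G(e^{\beta F_1})$ satisfies
\[
 \EE\,\Xi\le Ck\delta^6\Lambda,\qquad\Var\Xi\le Cn .
\]
Thus $\PP(\Xi>k\delta^4)$ is at most $\delta$ by Markov's inequality, and at most
$C/(nu^5)$ by Chebyshev's inequality. We use the first bound if $u\le n^{-1/10}$ and
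the second otherwise, and obtain $\PP(\Xi>k\delta^4)\le n^{-c}$. When
$\Xi\le k\delta^4$, the fraction of solutions with $F_1>2k\delta$ is at most
$\exp(-k\delta^4)\le\exp(-k^{1/5})$.

Next we check the norm condition in Lemma~\ref{lem:repair}. For fixed $\sigma$, the
subgaussian bound gives $\PP(\norm{G\sigma}_2>n/(2C_0))\le C^me^{-cn}$. On the event
that $S(G)$ is large, the expected fraction of solutions with
$\norm{G\sigma}_2>n/(2C_0)$ is therefore exponentially small in $n$. Outside an event
of probability $C/n$, the set $S(G)$ is large, $\norm G_{\rm op}\le C\sqrt n$, and
Lemma~\ref{lem:repair} applies with $t=\log n$. Assume these three properties.

Consider a solution $\sigma$ with $F_1\le2k\delta$ and
$\norm{G\sigma}_2\le n/(2C_0)$. There are a set $T$ of size $k$ and $d\in\RR^m$ with
\[
 G\sigma^T+d\in K_w^m,\qquad\norm d_2\le Ck\sqrt\delta,\qquad
 \norm{G\sigma^T}_2\le\frac n{2C_0}+Cun\le\frac n{C_0}.
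\]
Apply Lemma~\ref{lem:repair} to $\tau=\sigma^T$ with $j=k\delta^{1/3}$. The error is
at most $C(\sqrt k\,\delta^{1/6}\Lambda+\log^2n)$. This is less than
$w=\sqrt k/\Lambda$, because $k\ge n^c$. Hence $\tau'$ is a solution, and
$0<k-j\le d_H(\sigma,\tau')\le k+j$. This proves the proposition.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
As $m/n\to0$ we have $\log(n/r_\star)=(2+o(1))\log(n/m)$. Since $\sqrt x\log x$ is
bounded on $(0,2]$, uniformly in $1\le k\le2r_\star$,
\begin{equation}\label{eq:ratio}
 \frac{k\Lambda}{2\rho Imu}
 =\sqrt{\frac k{r_\star}}\;\frac{\log(n/r_\star)+\log(r_\star/k)}{2\log(n/m)}
 =\sqrt{\frac k{r_\star}}+o(1).
\end{equation}
Also $r_\star\ge(\rho IC_\eps)^2$. We choose $C_\eps$ last, so large that every $k$
used below in Propositions~\ref{prop:absence} and~\ref{prop:converse} is admissible
and has $I_k$ as close to $I$ as needed.

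For the lower bound, take $k=\lceil(1+\eps/2)r_\star\rceil$. By \eqref{eq:ratio},
Proposition~\ref{prop:converse} applies with $\eps/8$ in place of $\eps$. Since
$(1+u^c)k\le(1+\eps)r_\star$, it gives the second inequality of the theorem.

For the upper bound, we first treat short distances. By \eqref{eq:ratio}, there is a
constant $\theta\in(0,1/4)$ such that $\log\binom nk\le\beta_0mu/2$ for all
$k\le\theta r_\star$. So \eqref{eq:GL} gives
\begin{equation}\label{eq:short}
 \EE R_{\theta r_\star}(G)\le3n^{3/2}e^{-\beta_0m/(2\sqrt n)} .
\end{equation}
For the other distances, let
\[
 F(\sigma,\omega)=\min_{\theta r_\star<|T|\le(1-\eps)r_\star}
 \#\{g\in\omega:\sigma^T\notin\cC(g)\}.
\]
Its increments lie in $[0,1]$. Put $\lambda=(1-\eps/8)m$ and
$\lambda'=(1-\eps/8)\lambda$. Deleting each row independently with probability
$\eps/8$ turns $\PP_{\sigma,\lambda}$ into $\PP_{\sigma,\lambda'}$. It removes all the
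rows violated by a minimizing set with probability $(\eps/8)^F$. By \eqref{eq:ratio},
Proposition~\ref{prop:absence} applies to $\lambda'$, with $\eps/8$ in place of
$\eps$, for every $k$ in the range of the minimum. Hence
\[
 \EE_{\sigma,\lambda}(\eps/8)^F\le\PP_{\sigma,\lambda'}(F=0)
 \le\exp\bigl(-cm\sqrt{r_\star/n}\bigr).
\]
With $\beta=r_\star^{-1/2}$, Jensen's inequality gives
$\EE_{\sigma,\lambda}e^{-\beta F}\le e^{-cm/\sqrt n}$. We now use
Proposition~\ref{prop:poisson} with $\alpha=m/n$. As $\alpha\to0$,
\[
 \beta m\alpha^{10}=\frac m{\sqrt n}\cdot\frac{\alpha^9\log(1/\alpha)}{\rho I}
 =o\Bigl(\frac m{\sqrt n}\Bigr),
\]
and therefore
$\EE\mu_G(\{F=0\})\le\EE\mu_G(e^{-\beta F})\le Cn^{3/2}e^{-cm/\sqrt n}$. Adding
\eqref{eq:short} bounds $\EE R_{(1-\eps)r_\star}(G)$. The constants $c,C$ do not depend
on $C_\eps$, so increasing $C_\eps$ absorbs the polynomial factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
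Every $k$ is admissible, and for $k\le r$,
\begin{equation}\label{eq:ratio2}
 \frac{k\Lambda}{2\rho I_kmu}=(1+o(1))\frac{\sqrt{kn}\,\log n}{2\rho I_km}.
\end{equation}
If $m\le(1-\eps)m_r$, apply Proposition~\ref{prop:converse}, with $\eps/2$, to a value
$k$ attaining the maximum in $m_r$. Since $(1+u^c)k<k+1$, this gives the lower bound.
If $m\ge C_1\sqrt n\log n$ for a large constant $C_1$, the upper bound follows from
\eqref{eq:GL}.

Suppose finally that $(1+\eps)m_r\le m\le C_1\sqrt n\log n$. Let $\mathcal T$ consist
of all nonempty sets of size at most $r$, so that $R_r(G)=\mu_G(1-F_0)$. By
Lemma~\ref{lem:F}, we can apply \eqref{eq:comparison} to $1-F_0$ with $\alpha=m/n$ and
$v=Cn^{-1/2}$. The error term is at most $n^{-1/100}$, so
\[
 \EE R_r(G)\le2\max_\sigma\PP_\sigma(F_0=0)+n^{-1/100}.
\]
The event $\{F_0=0\}$ is preserved by deleting rows, and $\PP(\Pois(m)\le m)\ge1/3$. By
\eqref{eq:ratio2} and Proposition~\ref{prop:absence} with $\lambda=m$,
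\[
 \PP_\sigma(F_0=0)\le3\,\PP_{\sigma,m}(F_0=0)\le3e^{-cm/\sqrt n}.
\]
In this range $n^{-1/100}\le e^{-cm/\sqrt n}$, and the theorem follows after decreasing
$c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $\mathcal T$ consist of the singletons, and let $q=\PP_\sigma(F_0=0)$, which does
not depend on $\sigma$. Apply \eqref{eq:comparison} as above to $\pm\beta(1-F_0)$, with
$\beta=n^{-1/200}$. This gives
$\pm\beta\,\EE R_1(G)\le\pm\beta q+\beta^2+n^{-1/100}$, and so $\EE R_1(G)=q+o(1)$.

Under $\PP_\sigma$, let $H_a=\ip{g_a}\sigma$. We can write
$\sigma_ig_{ai}=\xi_{ai}-\bar\xi_a+H_a/n$, where the $\xi_{ai}$ are i.i.d.\ standard
Gaussians independent of $(H_a)$ and $\bar\xi_a$ is their average in row $a$. With
probability $1-o(1)$, all $a,i$ satisfy $|\xi_{ai}|\le\log n$ and
$|\sigma_ig_{ai}-\xi_{ai}|\le n^{-1/3}$. Let $\kappa_a\in\partial K$ be closest to
$H_a/\sqrt n$, and put $x_a=|H_a-\kappa_a\sqrt n|/2$. On the event above, flipping
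coordinate $i$ keeps row $a$ satisfied exactly when
$\iota_{\kappa_a}\sigma_ig_{ai}\le x_a$. So the number of solutions adjacent to
$\sigma$ lies between
\[
 \mathcal N_\pm=\#\{i:\iota_{\kappa_a}\xi_{ai}\le x_a\pm n^{-1/3}\text{ for all }a\}.
\]
Given $(H_a)$, the variable $\mathcal N_\pm$ is binomial with parameters $n$ and
$e^{-D_\pm}$, where $D_\pm=-\sum_a\log\Phi(x_a\pm n^{-1/3})$. The $x_a$ are i.i.d., with
density $(1+O(n^{-1/3}))\,2\rho/\sqrt n$ on $[0,\log n]$. Hence
\[
 \EE_\sigma D_\pm=\frac{2\rho Im}{\sqrt n}+o(1)=\log n+(t+o(1))\sqrt{\log n},\qquad
 \Var D_\pm=(1+o(1))\frac{\widetilde I}I\log n .
\]
The summands are bounded and the variance diverges, so $D_\pm$ obeys the central limit
theorem. In particular $|D_\pm-\log n|\to\infty$ in probability, and
\[
 \PP_\sigma(\mathcal N_\pm\ge1)=\PP_\sigma(D_\pm<\log n)+o(1)
 \longrightarrow\Phi\Bigl(-t\sqrt{I/\widetilde I}\Bigr).\qedhere
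\]
\end{proof}

\end{document}
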